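\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\rm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}

\title{Identification of Piecewise Constant Parameters with Summable Jumps in White Noise:
a Necessary and Sufficient Excitation Condition for Deterministic Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary.}
A linear regression is studied whose $n$ parameters jump at unknown instants and whose
output is corrupted by white noise. The regressor $\varphi$ is deterministic and locally
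square integrable, and no dwell time is assumed. A finite-dimensional identifier with two
outputs is constructed. The first output converges almost surely to the true parameters
whenever their jumps are summable and the following condition holds: every step function
$e$ of finite variation with $\varphi\T e\in L_2$ tends to zero. If the condition fails and
noise is present, no estimator is consistent for all such parameters. The second output has
a root-mean-square error bounded by a constant times the noise intensity plus the jumps in a
recent window. The window may have any length, but its excitation level must reach a chosen
threshold. Without noise this gives exact recovery after finite excitation. It contains the
exponential convergence theorem of Glushchenko and Lastochkin, with excitation levels and
durations uniform over the switches. The order of the identifier is polynomial in $n$. The
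proved error constant is exponential in $n$.

\medskip
\noindent\textbf{Keywords:} identification, linear regression, piecewise constant
parameters, switching, finite excitation, white noise, strong consistency.

\section{Introduction}

Two lines of work explain how much excitation is needed to identify constant parameters of
a linear regression.
\begin{itemize}
\item With exact data, one interval of finite excitation (FE) is enough. Concurrent
learning \cite{CJ} and schemes based on dynamic regressor extension and mixing \cite{ABOP}
exploit this by storing or filtering past data.
\item With independent noise and a deterministic regressor, least squares is strongly
consistent when the smallest eigenvalue of the regressor Gramian diverges \cite{LRW}.
\end{itemize}
Both rely on old data remaining valid, which is false after a parameter switch. If the
switching instants are known, the estimator can be reset \cite{ORA}.

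For unknown instants, Glushchenko and Lastochkin \cite{GL} combined resetting with a switch
detector. Their theorem states exponential convergence for a noise-free regression with a
bounded regressor. It requires a dwell time, FE after every switch and after its detection,
a detector lag that tends to zero, and jumps that are finite in number or decay
exponentially. Under a disturbance, only convergence to a residual set is asserted. The
method was extended to adaptive control in \cite{GL2}.

Among recent results, Saoud, Johnson and Sanfelice \cite{SJS} recover piecewise constant
parameters in finite time under persistent excitation and a dwell time. Manchola et al.\
\cite{Man} use directional forgetting and prove convergence to a ball after finitely many
jumps. Gafni, Iyengar and Zeevi \cite{GIZ} study the tracking of a noisy mean with change
points, where excitation is not an issue. These results leave open which regressors permit
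convergence to the true parameters when both the noise and the switches persist.

This paper answers that question for deterministic regressors and summable jumps. Its
contribution is as follows.

\textbf{C1)} A condition on the regressor is found that is necessary and sufficient for
consistent identification in white noise. When it holds, an identifier with $O(n^2)$ states
converges almost surely. It uses no information about the switching instants, the jumps or
the noise intensity. The condition may hold although no interval between switches is FE,
and it may fail although the smallest eigenvalue of the Gramian diverges.

\textbf{C2)} For each threshold $\delta\in(0,1]$, an identifier with
$O(n^3(n+\ln\frac1\delta))$ states is given whose error depends only on the jumps,
disturbance and noise in any recent window of excitation level at least $\delta$. The
constant does not depend on the length of the window or on the size of the regressor. The
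theorem of \cite{GL} follows as a noise-free special case, in a stronger form.

The new device is a regressor extension whose instrument is the transition matrix of an
auxiliary recursion, which is itself driven by the extended regression. The noise energy
admitted by the extension then equals the residual of that recursion, and so stays bounded.

Several ingredients are borrowed. The auxiliary recursion follows the idea of chasing
affine subspaces by induction on the dimension, due to Friedman and Linial \cite{FL} and
Antoniadis et al.\ \cite{Ant}. Computing a transition matrix alongside an estimator, in
order to form a new regression, is the idea of the interlaced estimator \cite{WOB}. Keeping
partial sums of weights bounded is familiar from taut strings \cite{DK}. The rule for
discarding filters adapts the matrix histogram of Braverman et al.\ \cite{Brav}. The
properties needed here are proved in full.

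Section 2 states the problem. Section 3 presents the identifier and the theorems, Section 4
discusses tuning and related methods, and Section 5 gives examples. Proofs are collected in
the Appendix.

The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, the norm in $L_2[s,t]$ is
$\|\cdot\|_{s,t}$, and $\preceq$ is the semidefinite order. A \emph{step function} is
right-continuous and piecewise constant, with finitely many jumps on bounded intervals. For
a step function $e$ with values in $\R^n$, put
\begin{equation}\label{cost}
V_{s,t}(e)=\sum_{s<\tau\le t}|e(\tau)-e(\tau^-)|,\qquad
\C_{s,t}(e)=V_{s,t}(e)+\|\varphi\T e\|_{s,t}.
\end{equation}
The \emph{cost} $\C$ does not increase under restriction to a subinterval. It is
subadditive when two paths with a common value at the junction are concatenated.

\begin{definition}
A regressor $\varphi$ is FE on $[s,t]$ with level $\alpha>0$ if
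$G(s,t):=\int_s^t\varphi\varphi\T d\tau\succeq\alpha I$.
\end{definition}

\begin{definition}
The \emph{switching excitation level} of $\varphi$ on $[s,t]$ is
\[
\E(s,t)=\inf\{\C_{s,t}(e):\ e\text{ is a step function on }[s,t],\ |e(t)|=1\}.
\]
The regressor is \emph{exciting against switching}, written $\varphi\in{\rm SE}$, if every
step function with $\C_{0,\infty}(e)<\infty$ tends to zero.
\end{definition}

A path of small cost is a parameter error that hides from the output while moving little.

\section{Problem statement}

The measured signals are $\varphi(t)\in\R^{n\times m}$ and $Y(t)\in\R^m$, where
\begin{equation}\label{model}
dY=\big(\varphi\T\theta+w\big)\,dt+\sigma\,dB,\qquad Y(0)=0.
\end{equation}
Here $B$ is a standard Brownian motion in $\R^m$, $\sigma\ge0$, and $w$ is a disturbance.
For $\sigma=0$ this is the usual regression $y=\varphi\T\theta+w$ with $y=\dot Y$. The
unknown $\theta$ is a step function with jumps $\Delta_i$ at instants $t_1<t_2<\dots$, and
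$t_0=0$. Matrix parameters, as in \cite{GL}, are handled column by column.

\begin{assumption}
The functions $\varphi,\theta,w$ are deterministic, and $\varphi,w$ are locally square
integrable.
\end{assumption}

\begin{assumption}
$\sum_i|\Delta_i|<\infty$ and $w\in L_2[0,\infty)$.
\end{assumption}

Assumption 1 is in force throughout, whereas Assumption 2 is used only for asymptotic
statements. The goals are to construct estimates $\bar\theta$ and $\hat\theta$ such that
\begin{gather}
\lim_{t\to\infty}|\bar\theta(t)-\theta(t)|=0\quad\text{almost surely},\label{goal1}\\
\big(\mathbb E|\hat\theta(t)-\theta(t)|^2\big)^{1/2}\le
\Gamma\big(V_{s,t}(\theta)+\|w\|_{s,t}+\sigma\big),\label{goal2}
\end{gather}
and to determine the regressors and windows $[s,t]$ for which this can be done.

\begin{proposition}\label{p1}
\begin{enumerate}
\item[(i)] $\E(s,t)\le1$, and $\E$ does not decrease when the window is enlarged.
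\item[(ii)] With $\alpha=\lambda_{\min}(G(s,t))$,
\[
\frac{\sqrt\alpha}{\max\{1,\|\varphi\|_{s,t}\}}\le\E(s,t)\le\sqrt\alpha .
\]
\item[(iii)] If $\varphi$ is bounded, $h>0$ and $\C_{0,\infty}(e)<\infty$, then
$t\mapsto e(h\lfloor t/h\rfloor)$ has finite cost and the same limit as $e$.
\end{enumerate}
\end{proposition}
The proof is in Appendix A.

\begin{remark}
By (ii), $\E(s,t)>0$ exactly when $\varphi$ is FE on $[s,t]$. The two notions differ in how
they measure excitation on long windows, and this difference decides whether \eqref{goal1}
can be reached.
\end{remark}

\section{Main result}

The construction has three steps. Section 3.1 gives a discrete recursion whose accumulated
residual is bounded for every bounded regressor. Section 3.2 feeds it with an extension of
\eqref{model}, and Section 3.3 forms the estimates. Section 3.4 shows that the excitation
conditions are necessary. Throughout,
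\[
K=12^n,\qquad L=3K\sqrt{nK}.
\]

\subsection{Auxiliary recursion}

The recursion receives pairs $\psi_j\in\R^{n\times n}$, $x_j\in\R^n$ with $\|\psi_j\|\le1$.
It stores an estimate $\xi\in\R^n$, an orthonormal basis $q_1,\dots,q_n$, vectors
$g_k\in\R^n$ and scalars $r_k$, $k=1,\dots,n$. Initially the basis is the standard one and
$g_k=0$, $r_k=0$. Let $\Pi_k=\sum_{l\ge k}q_lq_l\T$.

\medskip\noindent\textbf{Algorithm 1} (one step with input $\psi,x$).
\begin{enumerate}
\item[S1.] For every $k$, let $\nu_k=\psi\T q_k/|\psi\T q_k|$, or $\nu_k=0$ if
$\psi\T q_k=0$, and set
\[
g_k\leftarrow g_k+\Pi_k\psi\nu_k,\qquad r_k\leftarrow r_k+\nu_k\T(x-\psi\T\xi).
\]
\item[S2.] For $k=1,\dots,n$ in this order, if $|g_k|\ge1$, compute
\[
g=\frac{g_k}{|g_k|},\qquad h=\frac{q_k+g}{1+q_k\T g},\qquad
H=I-h(q_k+g)\T,\qquad d=\frac{r_k}{|g_k|}\,h,
\]
and perform the \emph{update of level $k$}:
\begin{gather*}
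\xi\leftarrow\xi+d,\qquad r_l\leftarrow r_l-g_l\T d\quad(l<k),\\
(q_l,g_l)\leftarrow(Hq_l,Hg_l)\quad(l>k),\qquad (q_k,g_k,r_k)\leftarrow(g,0,0).
\end{gather*}
\end{enumerate}

Each level accumulates one linear equation for the parameter. Once that equation has enough
weight, a reflection substitutes it for the previous one. Let $\xi_j$ denote the estimate
held when step $j$ begins.

\begin{proposition}\label{p2}
Algorithm 1 is well defined. The vectors $q_k,g_k$ depend only on the matrices $\psi_j$.
For fixed matrices, $\xi_j$ is a linear function of $(\xi_1,x_1,\dots,x_{j-1})$. For any
vectors $\vartheta_j$, with $v_j=x_j-\psi_j\T\vartheta_j$, and any $J\ge1$,
\begin{align}
\sum_{j\le J}|\psi_j\T(\vartheta_j-\xi_j)|&\le
K\Big(|\vartheta_1-\xi_1|+\sum_{j<J}|\vartheta_{j+1}-\vartheta_j|+\sum_{j\le J}|v_j|\Big),
\label{A1}\\
\sum_{j\le J}|\xi_{j+1}-\xi_j|&\le K\sum_{j\le J}|x_j-\psi_j\T\xi_j|.\label{A2}
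\end{align}
\end{proposition}
The proof is in Appendix B.

\subsection{Regressor extension}

Inequality \eqref{A1} involves the sum of the disturbance magnitudes. Independent noise
samples of fixed variance would make this sum unbounded. The extension below supplies
samples whose variances have a bounded sum.

A \emph{filter started at $s$} runs Algorithm 1 for $n+1$ estimates that share $q_k,g_k$
and have separate scalars $r_k$. The first estimate, $\xi$, starts at zero. The others are
the columns of a matrix $U$, which starts at $I$. Between sampling instants $\xi$ and $U$
are constant, and
\begin{equation}\label{filter}
\begin{aligned}
\dot\Psi&=\varphi\varphi\T U, &\qquad dx&=U\T\varphi\,dY,\\
\dot W&=U\T\varphi\varphi\T U, & db&=U\T\varphi\,(dY-\varphi\T\xi\,dt),
\end{aligned}
\end{equation}
with zero values at $s$. Sampling occurs when $\|\Psi\|$ reaches $1$. One step of
Algorithm 1 is then made with $\psi=\Psi$, using the datum $x$ for $\xi$ and the datum $0$
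for each column of $U$. After that $\Psi$ and $x$ are reset to zero. The states $W$ and $b$
are not reset.

Over a sampling interval, the noise added to $x$ has covariance
$\sigma^2\int U\T\varphi\varphi\T U\,d\tau=\sigma^2\Psi\T U$. The matrix $\Psi\T U$ is also,
up to sign, the residual of the recursion for $U$, which \eqref{A1} makes summable. This
identity is the basis of the next statement.

\begin{proposition}\label{p3}
For a filter started at $s$, the sampling instants have no finite accumulation point. These
instants, $U$ and $W$ depend only on $\varphi$, and $\|U\|\le1+K^2$. For all $t\ge s$ and
$z\in\R^n$ the following hold, with $W=W(t)$.
\begin{enumerate}
\item[(i)] $0\preceq W\preceq KI$.
\item[(ii)] $V_{s,t}(Uz)\le\frac L3\sqrt{z\T Wz}$ and $\|\varphi\T Uz\|_{s,t}^2=z\T Wz$.
There is a step function $e$ with $e(t)=z$ and $\C_{s,t}(e)\le L\sqrt{z\T Wz}$.
\item[(iii)] $|We(t)|\le L\,\C_{s,t}(e)$ for every step function $e$.
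\item[(iv)] $b(t)=W\theta(t)+\rho+\sigma\zeta$. Here $\rho$ is deterministic,
$|\rho|\le L(V_{s,t}(\theta)+\|w\|_{s,t})$, and $\zeta$ is a Wiener integral over $[s,t]$
with $\mathbb E|\zeta|^2\le nL^2$.
\end{enumerate}
\end{proposition}
The proof is in Appendix C.

Thus a filter turns arbitrarily long data into a single regression $b\approx W\theta$ with
bounded noise. By (ii) and (iii), $W$ is nearly singular if and only if $\E(s,t)$ is small.

\subsection{Adaptive law}

Choose $\delta\in(0,1]$ and put $\epsilon=(\delta/(4L))^2$. Let $N-1$ be the largest
positive integer $a$ such that
\begin{equation}\label{Ndef}
2^{\lfloor(a-1)/2\rfloor}\le(1+aK/\epsilon)^n .
\end{equation}
Then $N=O(n\ln(nK/\epsilon))=O(n^2+n\ln\frac1\delta)$. Define
\begin{equation}\label{const}
\kappa=\frac{\epsilon}{2NL},\qquad \beta=\Big(\frac\kappa L\Big)^2,\qquad
\Gamma=\frac{\sqrt n\,L}{\beta}=1024\sqrt n\,N^2L^9\delta^{-4}.
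\end{equation}
A filter is called \emph{ready} if $W\succeq\beta I$.

\medskip\noindent\textbf{Algorithm 2} (identifier).
\begin{enumerate}
\item \emph{Averaged estimate.} Start one filter at $\mathcal T_0=0$. At the first instant
$\mathcal T_j$ at which the filter started at $\mathcal T_{j-1}$ is ready, compute
$\check\theta_j=W^{-1}b$ and restart the filter. Maintain the running mean
\[
\bar\theta(t)=\frac1J\sum_{j\le J}\check\theta_j,\qquad
\mathcal T_J\le t<\mathcal T_{J+1},
\]
with $\bar\theta=0$ before $\mathcal T_1$.
\item \emph{Filter bank.} Separately, start a filter at $0$. Start another each time the
integral of $\|\varphi\|^2$ since the previous start reaches $\epsilon$. After each start,
number the filters from oldest to youngest and put $S_i=\sum_{l\ge i}W_l$. If some filter
$i$ that is neither first nor last satisfies
\begin{equation}\label{test}
S_{i-1}\preceq2S_{i+1}+\epsilon I,
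\end{equation}
delete the oldest such filter. Renumber, recompute the sums, and repeat until no filter
qualifies.
\item \emph{Fast estimate.} Put $\hat\theta(t)=W^{-1}b$ for the youngest ready filter of
the bank. If there is none, put $\hat\theta(t)=0$.
\end{enumerate}

\begin{proposition}\label{p4}
The bank never contains more than $N$ filters. If $\E(s,t)\ge\delta$, then at time $t$ it
contains a ready filter that was started after $s$.
\end{proposition}
The proof is in Appendix D.

\begin{theorem}\label{t1}
Let Assumption 1 hold, and let $\sigma\ge0$ and $\delta\in(0,1]$.
\begin{enumerate}
\item[(a)] If Assumption 2 holds and $\varphi\in{\rm SE}$, then
$\bar\theta(t)-\theta(t)\to0$ almost surely and in mean square. This estimate uses $O(n^2)$
real states.
\item[(b)] For all $s<t$ with $\E(s,t)\ge\delta$, the estimate $\hat\theta$ satisfies
\eqref{goal2} with $\Gamma$ from \eqref{const}. This estimate uses
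$O(n^3(n+\ln\frac1\delta))$ real states.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c1}
Let $\sigma=0$, $w=0$ and $\|\varphi\|\le\Phi$. Let $\varphi$ be FE with level $\alpha$ on
$[t_i,t_i+T]$ for every $i\ge0$, and let $\delta\le\sqrt\alpha/\max\{1,\Phi\sqrt T\}$. Then
\begin{equation}\label{cor}
|\hat\theta(t)-\theta(t)|\le\Gamma\sum_{t-T<t_i\le t}|\Delta_i|,\qquad t\ge T.
\end{equation}
In particular, the error is zero whenever no switch has occurred in $(t-T,t]$. If in
addition $t_{i+1}-t_i\ge T_{\min}>0$ and $|\Delta_i|\le ce^{-\gamma t_i}$ with $\gamma>0$,
the error is at most $\Gamma c\,(1+T/T_{\min})e^{-\gamma(t-T)}$.
\end{corollary}
Both statements are proved in Appendix E.

\begin{remark}
Corollary \ref{c1} covers the setting of \cite{GL}. For finitely many switches, common
values of $\alpha$ and $T$ exist automatically, and convergence takes finite time. For
infinitely many, \cite{GL} also needs common values, since otherwise its bounds
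$\Delta_{LB}$ and $\Omega_{LB}$ are not both positive. The error then decays at the rate
$\gamma$ of the jumps, whereas the proof in \cite{GL} gives at most $\gamma/2$. Inequality
\eqref{cor} itself needs no dwell time, no decay of the jumps, and no limit in a design
parameter.
\end{remark}

\subsection{Necessity of the excitation conditions}

Here an \emph{estimator} is any family, indexed by $t$, of measurable functions of the whole
trajectory $Y$. It may be nonlinear and noncausal, may have unlimited memory, and may be
designed for the given $\varphi$ and $\sigma$.

\begin{theorem}\label{t2}
Let Assumption 1 hold.
\begin{enumerate}
\item[(a)] Let $\sigma>0$ and $\varphi\notin{\rm SE}$. Then no estimator has an error
tending to zero in probability for every $\theta$ with summable jumps, even if $w=0$. For
bounded $\varphi$ this remains true when the switches are confined to a known grid of any
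step $h>0$.
\item[(b)] If, for given $s<t$ and $\sigma\ge0$, some estimator satisfies \eqref{goal2} for
all $\theta$ and $w$ with a constant $M$ in place of $\Gamma$, then $\E(s,t)\ge1/M$.
\end{enumerate}
\end{theorem}
The proof is in Appendix F.

Consequently, for $\sigma>0$, goal \eqref{goal1} is attainable under Assumption 2 if and
only if $\varphi\in{\rm SE}$. Goal \eqref{goal2} is attainable with one constant on a family
of windows if and only if $\E$ is bounded away from zero on that family. Algorithm 2 attains
each goal whenever it is attainable, the second for a suitable $\delta$.

\section{Discussion}

\subsection{Tuning guidelines}

The only parameter is $\delta$, and Theorem \ref{t1}(a) holds for every value of it. For
$\hat\theta$, it should not exceed the level of the windows on which recovery is required.
Proposition \ref{p1}(ii) gives a sufficient choice. The corresponding requirement in
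\cite{GL} is that the threshold of the adaptive law not exceed $\Omega_{LB}$.

The two outputs serve different purposes. The fast estimate forgets a switch completely but
does not average out the noise. The averaged estimate removes the noise but forgets slowly.
If a continuous estimate is needed, either output can be passed through a stable first-order
filter, as in \cite{GL}.

\subsection{Comparison with other approaches}

\paragraph{Resetting and hybrid estimators.}
The schemes of \cite{GL,ORA} need FE between consecutive switches, and \cite{SJS} needs
persistent excitation when the parameters switch. Theorem \ref{t1}(a) needs neither, and it
gives convergence under persistent noise. Unlike \cite{GL}, Algorithm 2 does not estimate
the switching instants.

\paragraph{Window methods.}
When $T$ is known, a bound like \eqref{cor} can also be obtained by least squares on a
sliding window with stored data. With unlimited memory, optimal linear weights for a given
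window come from convex optimization \cite{Don}, and $1/\E$ plays the role of the modulus of
continuity in that theory. Theorem \ref{t1}(b) treats all windows at once with a fixed
number of states, whatever their lengths and the condition numbers of their Gramians.

\paragraph{Convex body chasing.}
Sellke's algorithm \cite{Sel} gives bounds of the type \eqref{A1}--\eqref{A2} with much
better constants, and chasing has been applied to time-varying plants \cite{YGW}. That
algorithm uses a work function of the entire past and is not linear in the data. Linearity
is essential in Proposition \ref{p3}: it defines $U$, and it converts a deterministic bound
into a variance bound.

\paragraph{Limitations.}
The constant $\Gamma$ is exponential in $n$ and of order $\delta^{-4}\ln^2(2/\delta)$ in
$\delta$. Theorem \ref{t2}(b) gives only the lower bound $1/\E$. Thus the excitation
conditions are sharp, but the constants are not claimed to be optimal or practical. For
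$\sigma>0$, regressors that depend on the noise through feedback are not covered. For
$\sigma=0$ the results hold along each trajectory, so this restriction disappears.

\section{Examples}

The examples are analytical, and no simulations are reported. In both, $n=2$, $m=1$ and
$\varphi(t)=(1,a_j)\T$ on $[j-1,j)$, $j\ge1$.

\subsection{Consistency without finite excitation between switches}

Let $a_j=(-1)^j/\sqrt j$, and let $\theta$ jump at every integer. The Gramian has rank one
on every interval between switches. The FE level of windows of any fixed length tends to
zero. Nevertheless $\varphi\in{\rm SE}$.

To see this, take a step function of finite cost. By Proposition \ref{p1}(iii), it may be
assumed to have a constant value $(u_j,v_j)$ on $[j-1,j)$. The sequences $u_j+a_jv_j$ and
$u_j-u_{j+1}$ are square summable, and hence so is $a_jv_j-a_{j+1}v_{j+1}$. If
$v_j\to v\ne0$, the modulus of this last sequence is asymptotic to $2|v|/\sqrt j$, a
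contradiction. So $v_j\to0$, and then $u_j\to0$. By Theorem \ref{t1}(a), $\bar\theta$
converges almost surely for all summable jumps.

\subsection{Impossibility with a divergent Gramian}

Let $a_j=j^{-1/4}+(-1)^j/j$. For every constant $z\ne0$ one has $\varphi\T z\notin L_2$, so
$\lambda_{\min}(G(0,t))\to\infty$. Constant parameters can therefore be estimated
consistently. However, the path $e=(-j^{-1/4},1)\T$ on $[j-1,j)$ has finite variation and a
nonzero limit, and $\varphi\T e=(-1)^j/j$ is square integrable. By Theorem \ref{t2}(a), for
$\sigma>0$ no estimator is consistent for all summable jumps.

\section{Conclusion}

For deterministic regressors and summable parameter jumps, consistent identification in
white noise is possible exactly when $\varphi\in{\rm SE}$. It is then achieved almost surely
with $O(n^2)$ states. A bank of the same filters gives an error bound on every window whose
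switching excitation level reaches a chosen threshold, and this bound contains the
exponential convergence theorem of \cite{GL}. Reducing the constants and admitting
regressors generated by noisy feedback remain open here.

\appendix

\section{Proof of Proposition \ref{p1}}

(i) For $s<t$, the path that is zero on $[s,t)$ and a unit vector at $t$ has cost $1$. For
$s=t$ the level is zero. Let $[s,t]\subset[s',t']$, and let $e$ be a path on $[s',t']$ with
$|e(t')|=1$. Keep $e$ on $[s,t)$ and assign the value $e(t')$ at $t$. By the triangle
inequality the cost does not increase.

(ii) Constant paths give the upper bound. If $|e(t)|=1$, then
$|e(\tau)-e(t)|\le V_{s,t}(e)$ on $[s,t]$, so
\[
\sqrt\alpha\le\|\varphi\T e(t)\|_{s,t}\le\|\varphi\T e\|_{s,t}+\|\varphi\|_{s,t}V_{s,t}(e),
\]
where $e(t)$ is treated as a constant vector. This gives the lower bound.

(iii) The sampled path $\bar e$ has no greater variation than $e$ and has the same limit.
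If $\|\varphi\|\le\Phi$, then
\[
\|\varphi\T(e-\bar e)\|_{0,\infty}^2\le\Phi^2h\sum_jV_{jh,(j+1)h}(e)^2
\le\Phi^2h\,V_{0,\infty}(e)^2.\qquad\square
\]

\section{Proof of Proposition \ref{p2}}

\emph{Invariants.} We claim that the basis stays orthonormal, that $g_k=\Pi_kg_k$, and that
$c_k:=q_k\T g_k\ge0$. Moreover, $|g_k|<1$ between steps and $|g_k|<2$ always.

Operation S1 adds $|\psi\T q_k|$ to $c_k$ and adds to $g_k$ a vector of norm at most $1$ in
the range of $\Pi_k$. At an update of level $k$, one has $c:=q_k\T g\ge0$ and
$|q_k+g|^2=2(1+c)$. Hence $H$ is an orthogonal reflection, and
\[
Hq_k=-g,\qquad Hh=-h,\qquad q_k\T h=1,\qquad |h|\le\sqrt2,\qquad Hq_l=q_l\quad(l<k).
\]
The new basis is therefore orthonormal, and $\Pi_l$ is unchanged for $l\le k$. For $l>k$,
the vectors $q_l,g_l$ are reflected together, which preserves $c_l$, $|g_l|$ and the
relation $g_l=\Pi_lg_l$. This proves the claim, and in particular $0\le c_k\le2$. The
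statements on dependence and linearity can be read from the algorithm.

\emph{Error equations.} For the current $\vartheta=\vartheta_j$, define
\[
\varepsilon=\vartheta-\xi,\qquad \eta_k=q_k\T\varepsilon,\qquad
\mu_k=g_k\T\varepsilon-r_k,\qquad a_k=\psi\T q_k.
\]
Operation S1 leaves $\eta_k$ unchanged. It adds to $\mu_k$ the quantity
\begin{equation}\label{mu}
\nu_k\T\psi\T\Pi_k\varepsilon-\nu_k\T(\psi\T\varepsilon+v)
=-\nu_k\T\Big(\sum_{l<k}a_l\eta_l+v\Big).
\end{equation}

At an update of level $k$, put $\chi=\eta_k+\mu_k/|g_k|$, and mark new values by $+$. Since
$\varepsilon^+=\varepsilon-d$ and $Hd=-d$,
\[
H\varepsilon^+=H\varepsilon+d=\varepsilon-h\chi.
\]
It follows that
\begin{equation}\label{upd}
\begin{aligned}
&\eta_l^+=\eta_l,&&\mu_l^+=\mu_l&&(l<k),\\
&\eta_k^+=-q_k\T H\varepsilon^+=\mu_k/|g_k|,\quad&&\mu_k^+=0,\\
&\eta_l^+=\eta_l-q_l\T h\,\chi,&&\mu_l^+=\mu_l-g_l\T h\,\chi\quad&&(l>k).
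\end{aligned}
\end{equation}
For $l>k$ the vectors $q_l,g_l$ are orthogonal to $q_k$. Hence $|q_l\T h|\le1$ and
$|g_l\T h|\le2$.

\emph{Proof of \eqref{A1}.} Let $\lambda_k=12^{n-k}$, so that
$11\sum_{l>k}\lambda_l=\lambda_k-1$ and $11\sum_l\lambda_l<K$. Consider
\[
P=\sum_k\lambda_k\big[(3-c_k)|\eta_k|+4|\mu_k|\big]\ge0.
\]
By \eqref{mu} and the increase of $c_l$ by $|a_l|$, operation S1 changes $P$ by at most
\[
-\sum_l\Big(\lambda_l-4\sum_{k>l}\lambda_k\Big)|a_l||\eta_l|+K|v|
\le-\sum_l|a_l||\eta_l|+K|v|\le-|\psi\T\varepsilon|+K|v|.
\]

At an update of level $k$, the $k$th term of $P$ falls from at least
$\lambda_k(|\eta_k|+4|\mu_k|)$ to at most $3\lambda_k|\mu_k|$. It thus decreases by at least
$\lambda_k|\chi|$. By \eqref{upd}, the terms with $l>k$ increase in total by at most
$11\sum_{l>k}\lambda_l|\chi|\le\lambda_k|\chi|$. The other terms are unchanged. So S2 does
not increase $P$.

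Between steps, replacing $\vartheta_j$ by $\vartheta_{j+1}$ increases $P$ by at most
$7\sum_l\lambda_l|\vartheta_{j+1}-\vartheta_j|\le K|\vartheta_{j+1}-\vartheta_j|$. Initially
$P\le K|\vartheta_1-\xi_1|$. Summation gives \eqref{A1}.

\emph{Proof of \eqref{A2}.} Let $E=\sum_{j\le J}|x_j-\psi_j\T\xi_j|$. Let $M_k$ be the sum
of $|d|$ over the updates of level $k$ in the first $J$ steps. Each such update has
$|d|\le\sqrt2|r_k|$ and resets $r_k$. Between resets, $r_k$ changes only through S1 and
through updates of levels $l>k$. At the latter $|g_k|<1$, because of the order in S2. Hence
\[
M_k\le\sqrt2\Big(E+\sum_{l>k}M_l\Big).
\]
Downward induction on $k$ gives $E+\sum_kM_k\le(1+\sqrt2)^nE\le KE$. \hfill$\square$

\section{Proof of Proposition \ref{p3}}

The equations for $\Psi$, $U$ and $W$ do not involve $Y$. By linearity, $Uz$ is the estimate
of Algorithm 1 with initial value $z$ and zero data. Inequalities \eqref{A1} and \eqref{A2}
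with $\vartheta_j=0$ give, for any finite number of steps,
\begin{equation}\label{U}
\sum_j|\psi_j\T U_jz|\le K|z|,\qquad
\sum_j|U_{j+1}z-U_jz|\le K\sum_j|\psi_j\T U_jz|.
\end{equation}
Thus $\|U\|\le1+K^2$. Each complete sampling interval then has
$\int\|\varphi\|^2d\tau\ge(1+K^2)^{-1}$, so sampling instants cannot accumulate.

Fix $t$, and split $[s,t]$ at the sampling instants into blocks $[\tau_{j-1},\tau_j]$,
$j\le J$. The last block is incomplete and may have length zero. Let $\psi_j,x_j$ be the
values of $\Psi,x$ at the end of block $j$, before any reset. Let $U_j,\xi_j$ be the values
held during that block. Since $\|\psi_J\|\le1$, the last block may also be counted as a step
in Proposition \ref{p2}. By \eqref{filter},
\begin{equation}\label{blocks}
W_j:=\int_{\tau_{j-1}}^{\tau_j}U\T\varphi\varphi\T U\,d\tau=\psi_j\T U_j\succeq0,\qquad
W=\sum_jW_j,\qquad b=\sum_j(x_j-\psi_j\T\xi_j).
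\end{equation}

(i) By \eqref{U} and \eqref{blocks}, $z\T Wz\le|z|\sum_j|W_jz|\le K|z|^2$. In particular,
$\sum_j\tr W_j\le nK$.

(ii) The identity for $\|\varphi\T Uz\|_{s,t}$ is the definition of $W$. Since
$|W_jz|^2\le\tr W_j\cdot z\T W_jz$, inequality \eqref{U} and Cauchy--Schwarz give
\[
V_{s,t}(Uz)\le K\sum_j|W_jz|\le K\sqrt{nK}\sqrt{z\T Wz}=\tfrac L3\sqrt{z\T Wz}.
\]
Take $e=Uz$ on $[s,t)$ and $e(t)=z$. As $U(s)=I$, the final jump is at most $V_{s,t}(Uz)$.
The cost is therefore at most $(2L/3+1)\sqrt{z\T Wz}\le L\sqrt{z\T Wz}$.

(iii), (iv) By Proposition \ref{p2} and \eqref{blocks}, $b=\sum_jA_jx_j$ with deterministic
matrices $A_j$. Hence
\[
b=\int_s^t\Lambda\,dY,\qquad \Lambda=A_jU_j\T\varphi\ \text{ on block }j.
\]
We show that, for every step function $e$ and every $f\in L_2[s,t]$,
\begin{equation}\label{det}
\Big|\int_s^t\Lambda(\varphi\T e+f)\,d\tau-We(t)\Big|\le L\big(V_{s,t}(e)+\|f\|_{s,t}\big).
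\end{equation}
The integral is the value of $b$ produced by the data $dY=(\varphi\T e+f)\,d\tau$.

First let $e\equiv z$ and $f=0$, so that $x_j=\psi_j\T z$. With these data and initial value
$z$, Algorithm 1 has zero residuals and stays at $z$. By linearity, $z=U_jz+\xi_j$.
Consequently $b=\sum_j\psi_j\T U_jz=Wz$.

By subtracting the constant $e(t)$, we may now assume $e(t)=0$. Write $V=V_{s,t}(e)$ and take
$\vartheta_j=e(\tau_j)$. Then $|\vartheta_1|\le V$ and
$\sum_j|\vartheta_{j+1}-\vartheta_j|\le V$. Expressing $e(\tau)-e(\tau_j)$ through the jumps
of $e$ gives
\[
v_j=x_j-\psi_j\T\vartheta_j
=-\sum_{\tau_{j-1}<\tau\le\tau_j}\Psi(\tau^-)\T\big(e(\tau)-e(\tau^-)\big)
+\int_{\tau_{j-1}}^{\tau_j}U\T\varphi f\,d\tau .
\]
Here $\|\Psi\|\le1$, and the last integral has norm at most
$\sqrt{\tr W_j}\,\|f\|_{\tau_{j-1},\tau_j}$. By Cauchy--Schwarz,
\[
\sum_j|v_j|\le V+\sqrt{nK}\,\|f\|_{s,t}.
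\]
Since $b=\sum_j\big(\psi_j\T(\vartheta_j-\xi_j)+v_j\big)$ and $\xi_1=0$, inequality
\eqref{A1} yields
\[
|b|\le(3K+1)V+(K+1)\sqrt{nK}\,\|f\|_{s,t}.
\]
Both coefficients are at most $L$, which proves \eqref{det}.

Taking $f=-\varphi\T e$ in \eqref{det} proves (iii). Taking $e=\theta$ and $f=w$ gives the
bound on $\rho$ in (iv). Taking $e=0$ shows that each row of $\Lambda$ has $L_2$ norm at
most $L$. By the It\^o isometry, $\zeta=\int_s^t\Lambda\,dB$ satisfies
$\mathbb E|\zeta|^2\le nL^2$. \hfill$\square$

\section{Proof of Proposition \ref{p4}}

\emph{Size.} Suppose that $a$ filters remain when the deletions stop. For $1<i<a$ one has
$S_{i-1}+\epsilon I\succeq S_{i+1}+\epsilon I$. As \eqref{test} fails, one also has
$S_{i-1}+\epsilon I\not\preceq2(S_{i+1}+\epsilon I)$. All generalized eigenvalues of this
pair are thus at least $1$, and one exceeds $2$. Therefore
\[
\det(S_{i-1}+\epsilon I)>2\det(S_{i+1}+\epsilon I).
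\]
Multiply these inequalities for $i=2,4,\dots$ and use $0\preceq S_i\preceq aKI$. This gives
\eqref{Ndef}, so $a\le N-1$. The next start raises the count to at most $N$.

\emph{Neighbors.} Let two filters with starting instants $s'<s''$ be adjacent in the bank at
time $t$. Suppose that the younger one is not ready. We claim that
\begin{equation}\label{claim}
\E(s',t)<\delta.
\end{equation}
By Proposition \ref{p3}(ii), there is a path $e$ on $[s'',t]$ with $|e(t)|=1$ and cost less
than $L\sqrt\beta=\kappa$. Since $\kappa\le\epsilon\le\delta/16$, one has $|e|\le2$. There
are two cases.

If the two filters were started consecutively, then $\|\varphi\|_{s',s''}^2=\epsilon$.
Extend $e$ to $[s',s'']$ by its value at $s''$. The resulting cost is at most
$\kappa+2\sqrt\epsilon<\delta$.

Otherwise, they became adjacent through a deletion at some $t'\in[s'',t]$. They were then
the filters $i-1$ and $i+1$ in \eqref{test}. Put $z=e(t')$. Every filter $l\ge i+1$ present
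at that moment was started at or after $s''$. Proposition \ref{p3}(iii), applied to a
restriction of $e$, gives $z\T W_l(t')z\le2L\kappa$ for each of them. Hence
$z\T S_{i+1}z\le2NL\kappa=\epsilon$, and \eqref{test} implies
\[
z\T W_{i-1}(t')z\le z\T S_{i-1}z\le2\epsilon+4\epsilon=6\epsilon.
\]
Proposition \ref{p3}(ii) supplies a path on $[s',t']$ that ends at $z$ and has cost at most
$L\sqrt{6\epsilon}=\sqrt6\,\delta/4$. Continue it by $e$ on $[t',t]$. The total cost is at
most $(\sqrt6/4+1/16)\delta<\delta$. This proves \eqref{claim}.

\emph{Conclusion.} Let $\E(s,t)\ge\delta$. The first filter is never deleted, so at time $t$
the bank contains a youngest filter with starting instant $s'\le s$. By Proposition
\ref{p1}(i), $\E(s',t)\ge\delta$. The most recently started filter is always in the bank. If
that were the filter started at $s'$, a constant path would give
$\E(s',t)\le\|\varphi\|_{s',t}\le\sqrt\epsilon<\delta$. So this filter has a younger
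neighbor, started after $s$. By \eqref{claim}, the neighbor is ready. \hfill$\square$

\section{Proofs of Theorem \ref{t1} and Corollary \ref{c1}}

Each filter has $O(n^2)$ states, so the counts follow from Proposition \ref{p4}. For a ready
filter started at $s'$, Proposition \ref{p3}(iv) gives
\begin{equation}\label{ready}
W^{-1}b=\theta(t)+\rho'+\sigma\zeta',\qquad
|\rho'|\le\Gamma\big(V_{s',t}(\theta)+\|w\|_{s',t}\big),\qquad
\mathbb E|\zeta'|^2\le\Gamma^2,
\end{equation}
where $\rho'$ is deterministic and $\zeta'$ is a Wiener integral over $[s',t]$.

\emph{Part (b).} By Proposition \ref{p4}, the youngest ready filter has $s'>s$. Its choice
depends only on $\varphi$. Hence \eqref{ready} gives \eqref{goal2}.

\emph{Part (a).} We first show that every filter eventually becomes ready. Suppose that the
one started at $s$ does not. Its matrix $W(t)$ is nondecreasing and bounded, and the limit
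has an eigenvalue at most $\beta$. Thus some unit vector $z$ satisfies $z\T W(t)z\le\beta$
for all $t$. Put $e=Uz$ on $[s,\infty)$ and $e=z$ on $[0,s)$. By Proposition \ref{p3}(ii),
\[
V_{0,\infty}(e)\le L\sqrt\beta=\kappa<\tfrac12,\qquad
\|\varphi\T e\|_{s,\infty}^2\le\beta.
\]
So $e$ has finite cost and $|e|\ge\frac12$ everywhere. This contradicts
$\varphi\in{\rm SE}$.

All instants $\mathcal T_j$ are therefore finite, and they are deterministic. They tend to
infinity, because each run has $\int\|\varphi\|^2d\tau\ge\beta(1+K^2)^{-2}$. By
\eqref{ready},
\[
\check\theta_j=\theta(\mathcal T_j)+\rho_j+\sigma\zeta_j .
\]
Assumption 2 implies that $\rho_j\to0$ and that $\theta(t)$ has a limit $\theta_\infty$. The
Ces\`aro means of $\theta(\mathcal T_j)+\rho_j$ then tend to $\theta_\infty$. The vectors
$\zeta_j$ are Wiener integrals over nonoverlapping intervals. They are independent and
centered, with second moments at most $\Gamma^2$. Their mean over $j\le J$ has second moment
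at most $\Gamma^2/J$, and it tends to zero almost surely by Kolmogorov's strong law. Thus
$\bar\theta(t)\to\theta_\infty$ almost surely and in mean square. \hfill$\square$

\emph{Corollary \ref{c1}.} For $t\ge T$, let $t_i$ be the last of the instants
$t_0,t_1,\dots$ that does not exceed $t-T$. Proposition \ref{p1} gives
$\E(t_i,t)\ge\E(t_i,t_i+T)\ge\delta$. Part (b) with $s=t_i$ is then \eqref{cor}. Under the
dwell-time condition, the sum in \eqref{cor} has at most $1+T/T_{\min}$ terms, each at most
$ce^{-\gamma(t-T)}$. \hfill$\square$

\section{Proof of Theorem \ref{t2}}

(a) There is a step function $e$ with $\C_{0,\infty}(e)<\infty$ that does not tend to zero.
Since its variation is finite, it has a limit $e_\infty\ne0$. Let $\mathbb P_0$ and
$\mathbb P_1$ be the laws of $Y$ for $\theta\equiv0$ and $\theta=e$, with $w=0$. Both
parameters have summable jumps.

The Cameron--Martin theorem \cite{Bog} states that, for $f\in L_2[0,\infty)$, the processes
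$B$ and $B+\int_0^\cdot f\,d\tau$ have equivalent laws on $C([0,\infty);\R^m)$. With
$f=\varphi\T e/\sigma$, it shows that $\mathbb P_0$ and $\mathbb P_1$ are equivalent. An
estimator that tends to zero in $\mathbb P_0$-probability therefore also tends to zero in
$\mathbb P_1$-probability. Under $\mathbb P_1$ its error then tends to $-e_\infty\ne0$. For
bounded $\varphi$, Proposition \ref{p1}(iii) allows $e$ to be chosen with jumps only on the
grid.

(b) Take a step function $e$ on $[s,t]$ with $|e(t)|=1$, and extend it by constants. For
$R>0$, consider the two cases $\theta=\pm Re$ with $w=-\varphi\T\theta$. Both give
$Y=\sigma B$, and hence the same estimate. The true values at time $t$ are at distance $2R$.
Minkowski's inequality and \eqref{goal2} yield
\[
2R\le2M\big(R\,\C_{s,t}(e)+\sigma\big).
\]
Let $R\to\infty$ and take the infimum over $e$. \hfill$\square$

\begin{thebibliography}{99}
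\bibitem{CJ} Chowdhary G, Johnson E. Concurrent learning for convergence in adaptive control
without persistency of excitation. \emph{49th IEEE Conference on Decision and Control}, 2010.

\bibitem{ABOP} Aranovskiy S, Bobtsov A, Ortega R, Pyrkin A. Performance enhancement of
parameter estimators via dynamic regressor extension and mixing. \emph{IEEE Trans Autom
Control} 2017; 62(7).

\bibitem{LRW} Lai TL, Robbins H, Wei CZ. Strong consistency of least squares estimates in
multiple regression II. \emph{J Multivariate Anal} 1979; 9: 343--361.

\bibitem{ORA} Ortega R, Romero JG, Aranovskiy S. A new least squares parameter estimator for
nonlinear regression equations with relaxed excitation conditions and forgetting factor.
arXiv:2205.00099, 2022.

\bibitem{GL} Glushchenko A, Lastochkin K. Unknown piecewise constant parameters
identification with exponential rate of convergence. arXiv:2203.11685, 2022.

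\bibitem{GL2} Glushchenko A, Lastochkin K. Exponentially stable adaptive control. Part II.
Switched systems. \emph{Autom Remote Control} 2023; 84(3): 285--316.

\bibitem{SJS} Saoud A, Johnson RS, Sanfelice RG. Robust hybrid finite-time parameter
estimation without persistence of excitation. arXiv:2603.02534, 2026.

\bibitem{Man} Manchola M, Rubino N, Satharasi T, Kamalapurkar R, Duenas VH. Integral
directional forgetting control of a robot manipulator with time-varying parameters.
arXiv:2612.29392, 2026.

\bibitem{GIZ} Gafni T, Iyengar G, Zeevi A. The cost of learning under multiple change
points. arXiv:2602.11406, 2026.

\bibitem{FL} Friedman J, Linial N. On convex body chasing. \emph{Discrete Comput Geom} 1993;
9(3): 293--321.

\bibitem{Ant} Antoniadis A, Barcelo N, Nugent M, Pruhs K, Schewior K, Scquizzato M. Chasing
convex bodies and functions. \emph{LATIN 2016}, LNCS 9644: 68--81.

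\bibitem{WOB} Wang L, Ortega R, Bobtsov A, Romero JG, Yi B. Identifiability implies robust,
globally exponentially convergent on-line parameter estimation. \emph{Int J Control} 2024.

\bibitem{DK} Davies PL, Kovac A. Local extremes, runs, strings and multiresolution.
\emph{Ann Statist} 2001; 29(1): 1--65.

\bibitem{Brav} Braverman V, Drineas P, Musco C, Musco C, Upadhyay J, Woodruff DP, Zhou S.
Near optimal linear algebra in the online and sliding window models. arXiv:1805.03765.

\bibitem{Don} Donoho DL. Statistical estimation and optimal recovery. \emph{Ann Statist}
1994; 22(1): 238--270.

\bibitem{Sel} Sellke M. Chasing convex bodies optimally. arXiv:1905.11968, 2019.

\bibitem{YGW} Yu J, Gupta V, Wierman A. Online stabilization of unknown linear time-varying
systems. arXiv:2304.02878, 2023.

\bibitem{Bog} Bogachev VI. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\end{thebibliography}

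\end{document}
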